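# A Short Convergence Proof for Extrapolated Large-batch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In extrap-SGD, a method for distributed large-batch training, each worker shifts the shared model by its own previous gradient and by a Nesterov momentum step before computing a new gradient. Lin, Kong, Stich and Jaggi (2020) showed that the method converges on smooth non-convex objectives. Their proof tracks the interaction of momentum, extrapolation and sampling noise over several pages.

We prove the same theorem in about one page. We measure whole trajectories in a single mean-square norm, in which neither a time delay nor an average over workers increases length. The momentum error and the disagreement between workers then each follow from a triangle inequality. The argument recovers all the original constants and needs a weaker step-size condition.

## 1 Introduction

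Large mini-batches allow many devices to share the work of Stochastic Gradient Descent (SGD), but they can make deep networks harder to train. Lin et al. (2020) address this difficulty with extrap-SGD, which combines Nesterov momentum with local extrapolation from past gradients. Their main theoretical result (Theorem 4.4 in their paper) bounds the average squared gradient norm and yields a linear speedup in the number of workers.

The method differs from SGD in two ways. Momentum and extrapolation displace the average query point from a plain SGD trajectory. Local extrapolation also makes the workers query different points. Both errors depend on the entire past, which makes them awkward to estimate one iteration at a time. The theorem, however, concerns only an average over iterations. This suggests a question: *can the errors be estimated directly in the norm in which the theorem is stated?*

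We show that they can. Our contributions are the following.

- We give a self-contained proof of the theorem of Lin et al. (2020) at full strength. It unrolls no recursion, exchanges no double sum and has no auxiliary weights to tune.
- We replace the two step-size conditions by a single weaker one. The result then also covers extrapolation without momentum.

## 2 Related Work

**Analysis of extrap-SGD.** The only earlier proof of the theorem known to us is that of Lin et al. (2020, Appendix B), which adapts the analysis of Yu et al. (2019). We keep two of its ingredients: descent along a virtual SGD sequence, and the polarization identity for the biased gradient. Remark 4.3 lists the steps that we remove. Xu et al. (2019) study non-convex SGD with extrapolation but without momentum.

**Virtual sequences for momentum.** Ghadimi et al. (2015) use a change of variables that turns a momentum update into a gradient step. Yan et al. (2018) apply it to stochastic non-convex problems. We write it as the iterate plus a multiple of the momentum buffer, as in Liu et al. (2020, Eq. (8)). Liu et al. (2020) and Defazio (2020) give refined Lyapunov analyses of heavy-ball momentum, and Wang and Yurtsever (2026) treat a general family of momentum methods. These analyses have one query point per iteration, so they do not cover extrap-SGD.

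**Norms on trajectories.** Bounding a signal by a fraction of its own norm plus an input is the small-gain argument of control theory (Zames, 1966). Nedić et al. (2017) use it, with weighted supremum norms, to obtain linear rates in strongly convex distributed optimization. Anagnostides and Panageas (2021) use it in a frequency-domain analysis of first-order methods. We borrow this idea in its most elementary form and invoke no theorem from these works.

## 3 Distributed Optimization with Extrapolation

**Problem Setting and Notation.** The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, with lower bound $f^\star$. We write $|\cdot|$ for the Euclidean norm. There are $K$ workers, and worker $k$ draws a mini-batch $\mathcal I_t^k$ of size $B$ at iteration $t$. A bar denotes the average over workers, as in $\bar g_t=\frac1K\sum_k g_t^k$.

The method has a learning rate $\gamma>0$, an inner learning rate $\hat\gamma\ge0$ and a momentum factor $u\in[0,1)$. It starts from a fixed point $x_0$ with $v_0=0$ and $g_{-1}^k=0$, and iterates

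$$
\begin{aligned}
z_t^k&=x_t+uv_t-\hat\gamma\, g_{t-1}^k, &\qquad g_t^k&=\frac1B\sum_{i\in\mathcal I_t^k}\nabla f_i(z_t^k),\\
v_{t+1}&=uv_t-\gamma\,\bar g_t, & x_{t+1}&=x_t+v_{t+1}.
\end{aligned}
\tag{1}
$$

We set $r_0:=f(x_0)-f^\star$. A random starting point is handled by conditioning on it.

Our $z_t^k$ is the point $x^k_{t+1/2}$ of Lin et al. (2020). The extrapolation reuses the stored gradient $g^k_{t-1}$, as in their text and in their formal restatement of the theorem (Theorem B.4). Line 2 of their Algorithm 1 prints the batch index of this gradient as $t$ rather than $t-1$.

## 4 Theoretical Analysis of extrap-SGD

We use the assumptions of Lin et al. (2020), and state explicitly the independence of samples on which their proof also relies.

**Assumption 1 (Unbiased Stochastic Gradients).** All sample indices are drawn independently and uniformly from $\{1,\dots,N\}$, so that $\mathbb E_i\nabla f_i(x)=\nabla f(x)$.

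**Assumption 2 (Bounded Gradient Variance).** At every query point $x$, we have $\mathbb E_i|\nabla f_i(x)-\nabla f(x)|^2\le\sigma^2$.

**Assumption 3 (Lipschitz Gradient).** For some $L>0$ and all $x,y$, we have $|\nabla f(x)-\nabla f(y)|\le L|x-y|$.

Lin et al. impose the Lipschitz condition on every $\nabla f_i$, which implies Assumption 3. The proofs for this section are in Appendix A.

**Theorem 4.1 (Non-convex convergence of extrap-SGD).** *Suppose that Assumptions 1–3 hold and that*

$$
c:=L\left(\frac{\gamma}{1-u}+\frac{2u^2\gamma}{(1-u)^2}+2\hat\gamma\right)\le1 .
$$

*Then for every $T\ge1$ the iterates (1) satisfy*

$$
\mathbb E\,\frac1T\sum_{t=0}^{T-1}|\nabla f(\bar z_t)|^2\le\frac{2(1-u)\,r_0}{\gamma T}+\left(\frac{4\hat\gamma^2L^2}{B}+\frac{c}{BK}\right)\sigma^2 .
\tag{2}
$$

**Remark 4.2 (The theorem of Lin et al.).** Their hypotheses are $\hat\gamma\le\frac{u^2}{(1-u)^2}\gamma$ and $\gamma\le\frac{(1-u)^2}{L(1+3u+u^3)}$. Since $u^2\le u$, these give

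$$
c\le\frac{\gamma L(1-u+4u^2)}{(1-u)^2}\le\frac{\gamma L(1+3u)}{(1-u)^2}\le1 .
$$

Theorem 4.1 therefore applies and yields

$$
\mathbb E\,\frac1T\sum_{t=0}^{T-1}|\nabla f(\bar z_t)|^2\le\frac{2(1-u)\,r_0}{\gamma T}+\left(\frac{4\hat\gamma^2L^2}{B}+\frac{\gamma L(1+3u)}{(1-u)^2BK}\right)\sigma^2 .
$$

This is exactly their Theorem 4.4. When $u=0$ their hypotheses force $\hat\gamma=0$, whereas ours require only $\gamma+2\hat\gamma\le1/L$.

**Remark 4.3 (Comparison of the proofs).** Three parts of the original argument are no longer needed.

- Their virtual sequence is defined from two consecutive query points and past gradients, and Lemma B.1 verifies its update by cases. The same sequence equals $x_t+\frac{u}{1-u}v_t$. This form does not involve the extrapolation, and its update is immediate.
- Their Lemma B.2 unrolls the momentum, applies a weighted Jensen inequality, exchanges two sums and splits a square with a free parameter. We use $\|v\|\le u\|v\|+\gamma\|\bar g\|$ and the triangle inequality.
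- Their main proof applies Young's inequality with the weight $(1-u)/(Lu^3)$ and then collects the resulting coefficients. We apply Cauchy–Schwarz once, after summing over time. This is why $u^3$ disappears from the step-size condition.

**Remark 4.4 (Disagreement between workers).** The proof of Lemma B.3 of Lin et al. applies the variance bound to the difference between a local stochastic gradient and the full gradient at a common point. The workers query different points, so this difference also contains a drift term that Assumption 2 does not control. Our Lemma A.1 accounts for this term and confirms the constant $4$ in their theorem.

Tuning the step size gives the linear speedup.

**Corollary 4.5.** *Suppose that Assumptions 1–3 hold with $r_0,\sigma>0$. Choose*

$$
\gamma=\min\left\{\frac{(1-u)^2}{3L},\ \sqrt{\frac{2(1-u)^3r_0KB}{5L\sigma^2T}}\right\},\qquad \hat\gamma\le\frac{\gamma}{\sqrt K}.
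$$

*Then*

$$
\mathbb E\,\frac1T\sum_{t=0}^{T-1}|\nabla f(\bar z_t)|^2\le\frac{6Lr_0}{(1-u)T}+2\sqrt{\frac{10Lr_0\sigma^2}{(1-u)KBT}} .
$$

Up to absolute constants, this is the rate in Corollary 4.6 of Lin et al. (2020), which assumes $\hat\gamma\le\gamma/K$. The case $\hat\gamma=0$ gives the rate in their Theorem 4.2 for mini-batch SGD with Nesterov momentum.

## 5 Conclusion

We have derived the convergence theorem for extrap-SGD from the usual descent inequality and two short estimates on whole trajectories. The first bounds the disagreement between workers by the sampling noise. The second bounds the combined displacement due to momentum and extrapolation by the averaged gradients. The original guarantee follows with its constants unchanged, over a larger range of step sizes.

## A Nonconvex proof in the trajectory norm

For arrays of random vectors $a=(a_t^k)$ and $b=(b_t^k)$, indexed by $0\le t<T$ and $1\le k\le K$, define

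$$
\langle a,b\rangle:=\frac1{TK}\sum_{t,k}\mathbb E\,[a_t^k\cdot b_t^k],\qquad\|a\|^2:=\langle a,a\rangle .
$$

A sequence without a worker index is treated as an array that is constant in $k$. All norms below are finite, because $T$ iterations have only finitely many sampling outcomes.

Let $S$ be the delay, given by $(Sa)_0=0$ and $(Sa)_t=a_{t-1}$. The delay drops the last term of the sum, and $a\mapsto\bar a$ is an orthogonal projection. Hence

$$
\|Sa\|\le\|a\|,\qquad\|\bar a\|\le\|a\|,\qquad\|a-\bar a\|\le\|a\| .
\tag{3}
$$

Split the stochastic gradients as $g=p+e+n$, where

$$
p_t:=\nabla f(\bar z_t),\qquad e_t^k:=\nabla f(z_t^k)-p_t,\qquad n_t^k:=g_t^k-\nabla f(z_t^k).
$$

The left side of (2) is $\|p\|^2$. Conditionally on the samples drawn before iteration $t$, the vectors $p_t$ and $e_t^k$ are fixed. The $BK$ new sampling errors are conditionally independent and centered, with second moments at most $\sigma^2$. Therefore

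$$
\|n\|^2\le\frac{\sigma^2}{B},\qquad\|\bar n\|^2\le\frac{\sigma^2}{BK},\qquad\langle p,\bar n\rangle=\langle\bar e,\bar n\rangle=0 .
\tag{4}
$$

Finally, put

$$
y_t:=x_t+\frac{u}{1-u}v_t,\qquad \eta:=\frac{\gamma}{1-u},\qquad \delta:=\frac{u^2\eta}{1-u}+\hat\gamma ,
$$

so that $c=L(\eta+2\delta)$.

**Lemma A.1.** *If $L\hat\gamma\le\frac12$, then $\|e\|\le2L\hat\gamma\|n\|$.*

*Proof.* By (1), $z-\bar z=-\hat\gamma S(g-\bar g)$. Since $p$ does not depend on $k$, we have $g-\bar g=(e+n)-(\bar e+\bar n)$. Assumption 3 and (3) now give

$$
\|e\|\le L\|z-\bar z\|\le L\hat\gamma\|e+n\|\le\tfrac12\|e\|+L\hat\gamma\|n\| . \qquad\square
$$

**Lemma A.2.** *We have $\|y-\bar z\|\le\delta\|\bar g\|$.*

*Proof.* By (1), $v=S(uv-\gamma\bar g)$. Thus $\|v\|\le u\|v\|+\gamma\|\bar g\|$, that is, $\|v\|\le\eta\|\bar g\|$. Now apply the triangle inequality and (3) to

$$
y-\bar z=\frac{u^2}{1-u}\,v+\hat\gamma S\bar g . \qquad\square
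$$

### A.1 Main proof of Theorem 4.1

We have $y_0=x_0$ and $y_{t+1}-y_t=\frac{v_{t+1}-uv_t}{1-u}=-\eta\bar g_t$. The descent inequality for a function with $L$-Lipschitz gradient gives

$$
f(y_{t+1})\le f(y_t)-\eta\,\nabla f(y_t)\cdot\bar g_t+\tfrac{L\eta^2}{2}|\bar g_t|^2 .
$$

Sum over $t<T$, take expectations and use $f(y_T)\ge f^\star$ to obtain

$$
2\langle\nabla f(y),\bar g\rangle\le\frac{2r_0}{\eta T}+L\eta\|\bar g\|^2 .
$$

By Cauchy–Schwarz, Assumption 3 and Lemma A.2, we have $2\langle p-\nabla f(y),\bar g\rangle\le2L\delta\|\bar g\|^2$. Adding these two inequalities yields

$$
2\langle p,\bar g\rangle\le\frac{2r_0}{\eta T}+c\,\|\bar g\|^2 .
$$

Substitute $\bar g=p+\bar e+\bar n$. The orthogonality in (4) and the condition $c\le1$ give

$$
2\|p\|^2+2\langle p,\bar e\rangle\le\frac{2r_0}{\eta T}+\|p+\bar e\|^2+c\,\|\bar n\|^2 .
$$

When the square is expanded, the cross terms cancel and leave

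$$
\|p\|^2\le\frac{2r_0}{\eta T}+\|\bar e\|^2+c\,\|\bar n\|^2 .
$$

Since $2L\hat\gamma\le c\le1$, Lemma A.1 applies, so $\|\bar e\|^2\le\|e\|^2\le4L^2\hat\gamma^2\|n\|^2$. The two variance bounds in (4) now give (2). $\square$

### A.2 Proof of Corollary 4.5

From $\hat\gamma\le\gamma$ we get

$$
c\le\frac{L\gamma(3-5u+4u^2)}{(1-u)^2}\le\frac{3L\gamma}{(1-u)^2}\le1 ,
$$

so Theorem 4.1 applies. Since $L\gamma\le\frac13$, we also have $4\hat\gamma^2L^2\le4L^2\gamma^2/K\le2L\gamma/K$. The right side of (2) is therefore at most $A/\gamma+C\gamma$, where

$$
A=\frac{2(1-u)r_0}{T},\qquad C=\frac{5L\sigma^2}{(1-u)^2BK}.
$$

The chosen step size is $\gamma=\min\{\gamma_0,\sqrt{A/C}\}$ with $\gamma_0=\frac{(1-u)^2}{3L}$. Hence $A/\gamma+C\gamma\le A/\gamma_0+2\sqrt{AC}$, which is the stated bound. $\square$
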